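# Sharp Bounds on Treatment Effect Heterogeneity under Sample Selection with a Common Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous Lee bounds give an interval for the causal effect at each covariate value. We ask how freely the effect can move between these intervals when the dependence between outcome rank and selection is unrestricted but does not vary with the covariates. This condition has no testable implication and changes none of the intervals. It can nevertheless determine the sign of a difference in effects when no individual effect has a known sign. We derive sharp bounds in closed form for any two covariate cells. For slopes and threshold comparisons along a selection index, we reduce the search over copulas to a convex quantile regression problem. For arbitrary contrasts, we give explicit bounds whose error is of second order in differential selection when outcome quantiles are Lipschitz. No exclusion restriction or parametric model is used.

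## 1 Introduction

This paper derives bounds on how causal effects differ across subpopulations when treatment affects whether the outcome is observed. The effects are those of the *always-takers*, the units observed under both treatment states. Heiler (2024) bounds their average effect by two curves, $\theta_L(z)\le\theta_{AT}(z)\le\theta_U(z)$, where $z$ is a pre-treatment characteristic.

Targeting a policy often requires a comparison, such as whether the effect is larger for the young than for the old. Under the existing assumptions, the sharp bound on a difference subtracts one group's lower bound from the other's upper bound, so the two widths add up. To attain this bound, the units whose observability depends on treatment must have the worst outcomes in one group and the best outcomes in the other. This must happen even if the two groups have almost the same selection probabilities.

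The selection model of Heckman (1979) excludes such a reversal, as does the Roy model in Heiler's simulations. In both, the unobservables are independent of the covariates. We keep one consequence of these models: the copula of the outcome rank and the selection unobservable is the same at all covariate values. We then ask which curves between $\theta_L$ and $\theta_U$ remain possible.

Both boundary curves remain possible, so nothing is gained for the level of the effect. Much can be gained for its heterogeneity. Table 1.1 shows an example with two groups. Their intervals overlap and contain zero, yet the effect must be larger in the first group.

**Table 1.1: Sharp bounds in the first design of Section 5**

| Parameter | Copula may vary with covariates | Common copula |
|---|---|---|
| $\theta_{AT}(1)$ | $[-0.117,\ 0.217]$ | $[-0.117,\ 0.217]$ |
| $\theta_{AT}(2)$ | $[-0.211,\ 0.111]$ | $[-0.211,\ 0.111]$ |
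| $\theta_{AT}(1)-\theta_{AT}(2)$ | $[-0.228,\ 0.428]$ | $[0.049,\ 0.151]$ |

The difficulty is that the copula enters twice. It determines which latent ranks belong to always-takers, and it converts latent ranks into ranks in each selected sample. The effect is therefore nonlinear in the copula, and the identified set need not be convex.

Our main result shows that, for contrasts that change sign once along a selection index, some least favorable copula makes the outcome rank a V-shaped function of the selection unobservable. The exact improvement over the existing bound is then the value of a convex program in one function of one variable. We extend this to several separated sign changes, solve the two-cell problem without any ordering condition, and bound arbitrary contrasts with an explicit remainder.

Section 2 reviews related work. Section 3 gives the model and the bounds, Section 4 treats estimation, and Section 5 works through two designs. Section 6 concludes. Proofs are in the Appendix.

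## 2 Methodological Literature

Trimming bounds for always-takers are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2025) lets the direction of monotonicity depend on covariates, and Heiler (2024) develops the heterogeneous bounds that we start from. Ji, Lei and Spector (2023) obtain covariate-assisted bounds by duality. Chen, Cui and Yang (2024) and Semenova, Khandamiryan and Korobka (2026) drop monotonicity. In these models, which outcomes are trimmed at one covariate value does not restrict which are trimmed at another. Imai and Okamoto (2026) improve confidence bands for partially identified functions, which leaves the identified set unchanged.

The closest work is Honoré and Hu (2020, 2024). They show that independence between errors and covariates can tighten Lee bounds without an exclusion restriction. Their outcome equations have a linear index, with extensions to parameter heterogeneity and heteroskedasticity, and their models have testable implications. We use the same source of information but allow an arbitrary monotone outcome equation at each covariate value. Theorem 3.1 shows that the gain for levels then disappears. To our knowledge, the gain that remains for contrasts has not been characterized.

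The threshold representation of monotone selection follows Vytlacil (2002). The map from latent to observed ranks is that of Arellano and Bonhomme (2017), who use an excluded variable for identification. Two families of copulas in our proofs are known: the V-shaped ones are essentially the v-transforms of McNeil (2021), and the block rearrangements are the shuffles of Mikusiński, Sherwood and Taylor (1992). Our contribution is their optimality in this problem and the resulting bounds.

## 3 Methodology

### 3.1 Model and Identification Assumptions

We observe $(X,D,S,SY)$, where $X$ denotes covariates, $D$ a binary treatment, $S=S(D)$ the selection indicator and $Y=Y(D)$ the outcome. Let $s(d,x)=P(S=1\mid D=d,X=x)$. Let $Q_d(\cdot,x)$ be the quantile function of $Y$ given $S=1$, $D=d$ and $X=x$.

**Assumption 3.1 (Overlap and Integrability).** For all $d$ and $x$, $s(d,x)$ and $P(D=d\mid X=x)$ lie in $(0,1)$, and $Q_d(\cdot,x)$ is integrable.

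**Assumption 3.2 (Common Copula).** There is a vector $(U_0,U_1,V)$ with uniform marginals, independent of $(X,D)$, such that
$$S(d)=\mathbb 1\{V\le s(d,X)\},\qquad Y(d)=g_d(X,U_d)\ \text{ on }\{S(d)=1\},$$
where each $g_d(x,\cdot):[0,1]\to[-\infty,\infty]$ is nondecreasing.

The copula $C_d(u,v)=P(U_d\le u,V\le v)$ is unrestricted and may differ between arms. Outcomes may be discrete or unbounded. Letting $C_d$ depend on $x$ gives the usual model with conditional independence and conditional monotonicity, so invariance in $x$ is the only addition.

The conditional effect is
$$\theta(x)=E[Y(1)-Y(0)\mid S(0)=S(1)=1,X=x].$$
Put $a(x)=\min_d s(d,x)$ and $b(x)=\max_d s(d,x)$, and drop the argument when it is clear. Always-takers have $V\le a$. *Marginal* units, who are observed in one arm only, have $a<V\le b$. For $Z=f(X)$, Heiler's parameter is
$$\theta_{AT}(z)=\frac{E[a(X)\theta(X)\mid Z=z]}{E[a(X)\mid Z=z]}.$$

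The trimmed arm is $d(x)=\mathbb 1\{s(1,x)\ge s(0,x)\}$. Let $\sigma(x)=2d(x)-1$, and let $\mu(x)$ be the mean observed outcome in the other arm. Define $q_x(t)=Q_{d(x)}(t/b,x)$ for $t\in(0,b)$. For $(U,V)$ with copula $C$, let
$$T_x(C)=E_C\big[q_x(C(U,b))\,\mathbb 1\{V\le a\}\big].$$
Here $C(U,b)$ is a unit's rank among the selected, on the scale $(0,b)$. The Lee bounds replace $T_x(C)$ by
$$T_x^L=\int_0^a q_x(t)\,dt\qquad\text{or}\qquad T_x^U=\int_{b-a}^b q_x(t)\,dt.$$

**Theorem 3.1 (Identified Set).** *Under Assumptions 3.1 and 3.2, the identified set for $\theta(\cdot)$ consists of the functions*
$$\theta(x)=\sigma(x)\left\{\frac{T_x(C_{d(x)})}{a(x)}-\mu(x)\right\},\tag{3.1}$$
*where $(C_0,C_1)$ ranges over all pairs of copulas. Every observed distribution that satisfies Assumption 3.1 is compatible with Assumption 3.2. The entire lower Lee bound curve is attained by one pair of copulas, and the entire upper curve by another.*

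We study contrasts $\Delta=E[\omega(X)\theta(X)]$ with an identified weight $\omega$. Examples are differences between subgroup effects and coefficients in a linear projection of $\theta_{AT}(Z)$. We assume $E[|\omega|(|\mu|+a^{-1}\int|q_X|)]<\infty$.

By (3.1), $\Delta$ is the identified constant $-E[\sigma\omega\mu]$ plus one term for each arm $d$, of the form
$$J(C)=E[\lambda(X)T_X(C)],\qquad \lambda=\frac{\sigma\omega}{a}\,\mathbb 1\{d(X)=d\}.$$
The two copulas vary freely, so the sharp bounds for the two terms add. If $C_0=C_1$ is also imposed, there is a single term with $\lambda=\sigma\omega/a$.

It therefore suffices to bound $J$ for a general $\lambda$ with $E[|\lambda|\int|q_X|]<\infty$. By Lemma A.1, its range is a compact interval $[J_L,J_U]$. The benchmark is
$$\bar J=E[\lambda^+T_X^U-\lambda^-T_X^L],$$
where $\lambda^\pm$ are the positive and negative parts of $\lambda$. This is the sharp upper bound when the copula may vary with $x$.

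Replacing $U$ by $1-U$ and $q_x(t)$ by $-q_x(b-t)$ changes the sign of $T_x$. Through this *reflection*, each formula below for $J_U$ also gives $J_L$, and hence both bounds for $-\lambda$.

**Proposition 3.1 (Nonconvexity).** *The identified set can be nonconvex, even with three covariate values, $s(1,x)>s(0,x)$ and uniform outcomes.*

### 3.2 Ordered Contrasts

Call $\lambda$ *ordered* if there is a *pivot* $0<a^*\le b^*\le1$ such that, almost surely,
$$\lambda>0\ \Rightarrow\ a\le a^*,\ b\le b^*,\qquad\qquad \lambda<0\ \Rightarrow\ a\ge a^*,\ b\ge b^*.$$

Suppose that both selection probabilities are nondecreasing functions of one scalar index, and that $\omega$ changes sign once along this index. Then $\lambda$ or $-\lambda$ is ordered in each arm. This covers the difference in effects above and below a cutoff of the index, and the least squares slope of the effect on the index. Other covariates may affect outcomes in any way. The difference between the two subgroup effects in Heiler's Monte Carlo design is of this kind.

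Let $\Gamma$ be the set of nonincreasing 1-Lipschitz functions on $[0,1]$. Define
$$\ell_x(t)=(a-t)_+,\qquad h_x(t)=\min\{a,b-t\},$$
$$K(\gamma)=E\left[\lambda^+\int(h_X-\gamma)_+\,dq_X+\lambda^-\int(\gamma-\ell_X)_+\,dq_X\right].\tag{3.2}$$
Integrals against $dq_x$ are Lebesgue–Stieltjes integrals over $(0,b(x))$.

**Theorem 3.2 (Sharp Bounds for Ordered Contrasts).** *Suppose that Assumptions 3.1 and 3.2 hold and $\lambda$ is ordered. Then*
$$J_U=\bar J-\min_{\gamma\in\Gamma}K(\gamma).\tag{3.3}$$
*The bound is attained with $U=\varphi(V)$, where $\varphi$ decreases on $[0,a^*]$ and increases on $[a^*,1]$.*

*If each $q_x$ is strictly increasing and $\lambda$ takes both signs with positive probability, then $J_U<\bar J$ if and only if*
$$\operatorname*{ess\,sup}_{\lambda(X)>0}b(X)>\operatorname*{ess\,inf}_{\lambda(X)<0}a(X).\tag{3.4}$$

Both $\Gamma$ and $K$ are convex, and neither involves the pivot. At each $t$, the criterion is a weighted sum of hinge losses, so (3.3) is a shape-constrained quantile regression. With finitely many covariate and outcome values, it is a finite linear program. The $q_x$ are strictly increasing whenever outcomes are continuously distributed.

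Condition (3.4) identifies the source of the gain. Some values of $V$ are marginal on both sides of the comparison, and they cannot rank lowest on one side and highest on the other.

The result extends to weights with several sign changes.

**Corollary 3.1 (Separated Sign Changes).** *Let $\lambda=\sum_{j=1}^k\lambda^{(j)}$, where the terms have disjoint supports and $(-1)^{j-1}\lambda^{(j)}$ is ordered with pivot $(a_j^*,b_j^*)$. Put $b_0^*=0$ and $a_{k+1}^*=1$. Suppose that $b_j^*\le a_{j+1}^*$, and that $[a(x),b(x)]\subset[b_{j-1}^*,a_{j+1}^*]$ whenever $\lambda^{(j)}(x)\ne0$. Then $J_U$ is the sum of the sharp upper bounds for the $\lambda^{(j)}$.*

In the index model, take as pivots the values of $(a,b)$ at the sign changes of the weight. The corollary applies whenever $a_{j+1}^*-b_j^*\ge\sup_x\{b(x)-a(x)\}$ for $j<k$. Under this spacing condition it gives, for example, sharp bounds on each coefficient in a polynomial projection of the effect on the index.

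### 3.3 Two Covariate Cells

No ordering is needed to compare two cells. Let $J=w_1T_1-w_2T_2$ with $w_1,w_2\ge0$. If treatment raises selection in both cells, $w_i=1/a_i$ corresponds to $\theta(1)-\theta(2)$.

Let $a_0=\min\{a_1,a_2\}$, and let $m$ be the length of $(a_1,b_1]\cap(a_2,b_2]$. For $t\in(0,a_0+m)$, define
$$f(t)=w_1q_1(t+b_1-a_1-m)-w_2q_2(t+a_2-a_0).$$

**Theorem 3.3 (Sharp Bounds for Two Cells).** *Under Assumptions 3.1 and 3.2,*
$$J_U=w_1\int_{b_1-a_1+a_0}^{b_1}q_1-w_2\int_0^{a_2-a_0}q_2+\max_{\substack{A\subset(0,a_0+m)\\ |A|=a_0}}\int_A f.\tag{3.5}$$
*The maximum is attained by a set of length $a_0$ on which $f$ is largest.*

The existing bound trims each distribution and then takes the difference. Formula (3.5) takes the difference of the aligned quantile functions and then trims. For $m=0$ the two coincide. At the other extreme, suppose the cells have the same selection probabilities and their trimmed distributions differ by a shift. Then $\theta(1)-\theta(2)$ is point identified, however wide the separate bounds are.

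### 3.4 General Contrasts

Now let $\lambda$ be arbitrary. Choose a jointly measurable family of functions $H_x$ on $[0,1]$, with Lipschitz constants $L(x)$ and $E[|\lambda|\,\|H_X\|_\infty]<\infty$. If the quantile functions are Lipschitz, take $H_x(r)=q_x(br)$. Otherwise take any Lipschitz approximation. Define
$$\Psi(v,r)=E\big[\lambda\,\mathbb 1\{a<v\le b\}H_X(r)\big],\qquad J_0=E\Big[\lambda\int_0^b q_X\Big],$$
$$\rho=E\left[|\lambda|\left\{\frac{L(X)(b-a)^2}{2b}+\int_0^b|q_X(t)-H_X(t/b)|\,dt\right\}\right].$$

**Theorem 3.4 (Arbitrary Contrasts).** *Under Assumptions 3.1 and 3.2,*
$$\left|J_U-J_0+\int_0^1\min_r\Psi(v,r)\,dv\right|\le\rho,\qquad \left|J_L-J_0+\int_0^1\max_r\Psi(v,r)\,dv\right|\le\rho.$$

Widening the two explicit endpoints by $\rho$ gives valid bounds, each within $2\rho$ of the sharp bound. With Lipschitz quantiles, $\rho$ is quadratic in $b-a$, while the Lee width is linear in it.

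The formula is simplest in a location family, $q_x(br)=\nu(x)+H(r)$ with $H$ Lipschitz. Put $\Lambda(v)=E[\lambda\mathbb 1\{a<v\le b\}]$. Then
$$\left|J_U-J_L-\{H(1)-H(0)\}\int_0^1|\Lambda(v)|\,dv\right|\le2\rho.\tag{3.6}$$
The Lee width obeys the same inequality with $E[|\lambda|(b-a)]$ in place of $\int|\Lambda|$. This has two consequences.

*Subgroup differences.* Suppose treatment raises selection everywhere, and compare two values $z,z'$ of a discrete $Z$. Then $\Lambda=p_z-p_{z'}$, where
$$p_z(v)=\frac{P(a<v\le b\mid Z=z)}{E[a\mid Z=z]}.$$
The leading term of the width is proportional to $\|p_z-p_{z'}\|_1$, compared with $\|p_z\|_1+\|p_{z'}\|_1$ for the existing bounds. To first order, only differences between the groups' marginal units obstruct the comparison.

*Conditional monotonicity.* Suppose also that $C_0=C_1$, and consider the unconditional always-taker effect. Then
$$\Lambda(v)=\frac{P(s(1,X)\ge v)-P(s(0,X)\ge v)}{E[a]}.$$
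In the leading term of the width, $E|s(1,X)-s(0,X)|$ is thus replaced by the 1-Wasserstein distance between the distributions of $s(1,X)$ and $s(0,X)$. Opposite selection responses at the same value of $V$ cancel.

## 4 Large Sample Theory

The identified set is stable under estimation error. Let $G_d(y\mid x)=P(S=1,Y\le y\mid D=d,X=x)$. Let $\hat G_d(\cdot\mid x)$ be any subdistribution functions with positive mass, and mark the quantities computed from them by hats.

**Theorem 4.1 (Stability).** *Suppose that $G_d$ and $\hat G_d$ are supported on $[0,\bar y]$, and let $\epsilon(x)\ge\max_d\sup_y|\hat G_d(y\mid x)-G_d(y\mid x)|$. For every pair of copulas, the functions given by (3.1) satisfy*
$$|\hat\theta(x)-\theta(x)|\le\frac{7\bar y\,\epsilon(x)}{\hat a(x)}.$$

No margin condition is needed, and the estimated direction of monotonicity may be wrong.

For an iid sample with $M$ covariate cells, let $n_{dx}$ be the number of observations in arm $d$ of cell $x$. Use the empirical subdistributions and set
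$$\epsilon(x)=\sqrt{\frac{\log(4M/\alpha)}{2\min_d n_{dx}}}.$$
Massart (1990) shows that an empirical distribution function based on $n$ draws has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Coding missing outcomes as $\bar y+1$ and taking a union bound, the hypothesis of Theorem 4.1 holds in all cells with probability at least $1-\alpha$.

For $\Delta=\sum_xc_x\theta(x)$, widen each plug-in sharp bound by $7\bar y\sum_x|c_x|\epsilon(x)/\hat a(x)$. Report the real line if some arm of a cell has no observed outcome. These intervals cover the identified sets with probability at least $1-\alpha$, simultaneously over all $(c_x)$ and at every sample size. For fixed $M$ and $(c_x)$, their excess length is $O_p(n^{-1/2})$. The constant is conservative.

## 5 Numerical Examples

**Two cells.** Let $(s(0,x),s(1,x))$ equal $(0.40,0.60)$ in cell 1 and $(0.42,0.62)$ in cell 2. In each cell, observed treated outcomes are uniform on an interval of length one. The observed treatment-control differences are $0.05$ and $-0.05$.

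The Lee half-widths $(b_i-a_i)/(2b_i)$ are $0.1667$ and $0.1613$, which sum to $0.3280$. For the difference in effects, (3.2) becomes
$$K(\gamma)=\frac1{0.24}\int_0^{0.60}(h_1-\gamma)_+\,dt+\frac1{0.2604}\int_0^{0.62}(\gamma-\ell_2)_+\,dt.$$
The function $\gamma=h_1$ minimizes this pointwise and belongs to $\Gamma$. Its value is $0.072/0.2604=0.2765$. By symmetry, the sharp interval is $0.1\pm0.0515$, which is 84% shorter. Formula (3.5) with $A=(0.18,0.58)$ gives the same number. This yields Table 1.1.

**Continuous covariates.** Take the location family of Section 3.4 with $s(1,x)=s(0,x)+\delta$. Let $s(0,X)$ be uniform on $[0.30,0.60]$ in one subgroup and on $[0.35,0.65]$ in the other. As $\delta\downarrow0$,
$$\delta^{-1}\|p_z-p_{z'}\|_1\to\tfrac89,\qquad \delta^{-1}\big(\|p_z\|_1+\|p_{z'}\|_1\big)\to\tfrac{38}9.$$
By (3.6), the ratio of the sharp width to the existing width tends to $4/19$ for every nonconstant Lipschitz $H$.

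## 6 Concluding Remarks

Under a common copula, heterogeneous Lee bounds remain sharp at every covariate value, but they can greatly understate what is known about differences in effects. Overlapping bounds then do not show that a constant effect is compatible with the data.

The assumption is untestable and needs a substantive argument. It can be imposed within strata only, in which case the stratum bounds add. It can also be relaxed. If outcomes lie in $[0,\bar y]$ and each conditional copula is within uniform distance $\eta$ of a common one, Lemma A.1 shows that each bound on $J$ moves by at most $2\eta\bar yE|\lambda|$.

We have not obtained an exact formula for arbitrary contrasts, or a limiting distribution for debiased estimators with many covariates.

## Appendix A: Proofs

### A.1 Preliminaries

We sometimes specify a copula by ranking the units. Then $U$ is the probability mass ranked below a unit, and $C(U,b)$ is the part of that mass with $V\le b$. Define
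$$\gamma^C_{a,b}(t)=P_C(V\le a,\ C(U,b)>t),\qquad t\in\mathbb R.$$
Write $\gamma_x^C$ when $(a,b)=(a(x),b(x))$. As in the text, $\ell(t)=(a-t)_+$ and $h(t)=\min\{a,b-t\}$.

**Lemma A.1.** *Let $0<a\le b\le1$.*

*(a) The function $\gamma^C_{a,b}$ is nonincreasing and 1-Lipschitz, and it lies between $\ell$ and $h$ on $[0,b]$. Moreover,*
$$\gamma^C_{a,b}(C(u,b))=a-C(u,a).\tag{A.1}$$

*(b) For each $t$, $\gamma^C_{a,b}(t)$ is nondecreasing in $a$ and in $b$.*

*(c) $T_x^U-T_x(C)=\int(h_x-\gamma_x^C)\,dq_x$ and $T_x(C)-T_x^L=\int(\gamma_x^C-\ell_x)\,dq_x$.*

*(d) $\|\gamma^C_{a,b}-\gamma^{C'}_{a,b}\|_\infty\le2\|C-C'\|_\infty$, and the range of $J$ is a compact interval.*

*Proof.* (a) Given $V\le b$, the variable $U$ has the continuous distribution function $C(\cdot,b)/b$. Hence $P(V\le b,\,C(U,b)\in\cdot)$ is Lebesgue measure on $(0,b)$. Restricting to $V\le a$ gives a measure of mass $a$ with density at most one, whose survival function is $\gamma^C_{a,b}$. This proves the first sentence. On $\{V\le b\}$, the events $\{U>u\}$ and $\{C(U,b)>C(u,b)\}$ differ by a null set, which gives (A.1).

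(b) The event in the definition grows with $a$ and with $b$.

(c) Fix $t_0\in(0,b)$ and write $q_x(t)=q_x(t_0)+\int(\mathbb 1\{r<t\}-\mathbb 1\{r<t_0\})\,dq_x(r)$. Since $q_x$ is integrable, Fubini's theorem gives
$$T_x(C)=aq_x(t_0)+\int\big(\gamma_x^C(r)-a\mathbb 1\{r<t_0\}\big)\,dq_x(r).$$
The choice $U=V$ gives $\ell_x$ and $T_x^L$. The choice $U=1-V$ gives $h_x$ and $T_x^U$. Subtracting proves (c).

(d) Every $t\in[0,b]$ equals $C(u,b)$ for some $u$. By (A.1) and the Lipschitz property, the difference at $t$ is at most $|C(u,a)-C'(u,a)|+|C(u,b)-C'(u,b)|$. By (c) and dominated convergence, $J$ is continuous in the uniform norm. The set of copulas is compact and convex, so its image is a compact interval. ∎

**Lemma A.2.** *For each $\gamma\in\Gamma$ there is a copula $C_\gamma$ such that, for all $0<a\le b\le1$ and $t\in(0,b)$,*
$$\gamma^{C_\gamma}_{a,b}(t)=\operatorname{med}\{\ell(t),\gamma(t),h(t)\}.$$

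*Proof.* Replace $\gamma(t)$ by $\operatorname{med}\{0,\gamma(t),1-t\}$. This preserves both membership in $\Gamma$ and the right-hand side.

The intervals $I_u=[\gamma(u),\gamma(u)+u]$ have length $u$, increase with $u$, and end at $I_1=[0,1]$. Set $\varphi(v)=\min\{u:v\in I_u\}$ and $U=\varphi(V)$. Then $\{U\le u\}=\{V\in I_u\}$. Thus $U$ is uniform and $C_\gamma(u,v)=|I_u\cap[0,v]|$.

Let $g=\min\{\gamma(t),b-t\}$. There is a $u$ with $I_u\cap[0,b]=[g,g+t]$. Indeed, if $\gamma(t)\le b-t$, take $u=t$. Otherwise, by continuity and $\gamma(1)=0$, take $u>t$ with $\gamma(u)=b-t$.

For this $u$ we have $C_\gamma(u,b)=t$. By (A.1) and $g\ge0$,
$$\gamma^{C_\gamma}_{a,b}(t)=a-\big|[g,g+t]\cap[0,a]\big|=\max\{\ell(t),\min\{g,a\}\}.$$
Since $\min\{g,a\}=\min\{\gamma(t),h(t)\}$ and $\ell\le h$, this is the median. ∎

### A.2 Proof of Theorem 3.1

Fix $d$ and $x$, and let $s=s(d,x)$. Given $V\le s$, the variable $U_d$ has the continuous distribution function $F=C_d(\cdot,s)/s$. Under this conditional law, $F(U_d)$ is uniform and $U_d=F^{-1}(F(U_d))$ almost surely.

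The function $g_d(x,F^{-1}(\cdot))$ is nondecreasing and maps the uniform distribution to the observed outcome distribution. It therefore equals $Q_d(\cdot,x)$ almost everywhere. Hence $Y(d)=Q_d(F(U_d),x)$ almost surely on $\{V\le s\}$. Averaging over $\{V\le a\}$ gives $T_x/a$ in the trimmed arm and $\mu(x)$ in the other arm. This is (3.1).

Conversely, take any $(C_0,C_1)$. Draw $(U_0,U_1,V)$ with these copulas, independently of $(X,D)$, with $U_0$ and $U_1$ independent given $V$. Set
$$g_d(x,u)=Q_d\big(C_d(u,s(d,x))/s(d,x),\,x\big),$$
where $Q_d$ is extended to $0$ and $1$ by its limits. This model satisfies Assumption 3.2 and reproduces the observed distribution.

Finally, $(U_1,U_0)=(1-V,V)$ gives the upper Lee bound at every $x$, and $(U_1,U_0)=(V,1-V)$ gives the lower one. Averaging with weights $a(X)$ gives the same statement at every $z$. ∎

### A.3 Proof of Proposition 3.1

Take $0=v_0<v_1<v_2<v_3<1$ and let $p_i=v_i-v_{i-1}$. Use three cells with $(a,b)=(v_i,v_j)$, $1\le i<j\le3$, and $q(t)=t$.

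Let $U^{(1)},U^{(2)},U^{(3)}$ be independent, with $U^{(i)}$ distributed as $U$ given $V\in(v_{i-1},v_i]$. Put $\pi_{ij}=P(U^{(i)}>U^{(j)})$. For an independent copy $(U',V')$ of $(U,V)$, we have $T=P(U'\le U,\,V\le a,\,V'\le b)$. Therefore
$$T_{12}=\tfrac12v_1^2+p_1p_2\pi_{12},\qquad T_{13}=T_{12}+p_1p_3\pi_{13},\qquad T_{23}=\tfrac12v_2^2+p_1p_3\pi_{13}+p_2p_3\pi_{23}.$$
The identified set is thus an invertible affine image of the set of attainable vectors $(\pi_{12},\pi_{23},\pi_{31})$.

Ranking the three classes in blocks attains $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$. Trybuła (1961) proves that $\min\{\pi_{12},\pi_{23},\pi_{31}\}\le(\sqrt5-1)/2$ for any three independent random variables. The average $(2/3,2/3,2/3)$ is therefore not attainable. ∎

### A.4 Proof of Theorem 3.2

By Lemma A.1(c),
$$\bar J-J(C)=E\left[\lambda^+\int(h_X-\gamma_X^C)\,dq_X+\lambda^-\int(\gamma_X^C-\ell_X)\,dq_X\right].\tag{A.2}$$

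*Validity.* For any copula $C$, put $\gamma^*=\gamma^C_{a^*,b^*}\in\Gamma$. By Lemma A.1(a) and (b),
$$\gamma_x^C\le\min\{\gamma^*,h_x\}\ \text{ if }\lambda(x)>0,\qquad \gamma_x^C\ge\max\{\gamma^*,\ell_x\}\ \text{ if }\lambda(x)<0.$$
Hence $\bar J-J(C)\ge K(\gamma^*)$.

*Sharpness.* For any $\gamma\in\Gamma$, Lemma A.2 gives, at all $x$ simultaneously,
$$h_x-\gamma_x^{C_\gamma}\le(h_x-\gamma)_+,\qquad \gamma_x^{C_\gamma}-\ell_x\le(\gamma-\ell_x)_+.$$
Hence $\bar J-J(C_\gamma)\le K(\gamma)$.

Together these show that $\bar J-J_U=\inf_\Gamma K$. By Lemma A.1(d), some $C$ maximizes $J$. Its $\gamma^*$ attains the infimum, and $C_{\gamma^*}$ also maximizes $J$. Since $\gamma^*(0)=a^*$, the intervals $I_u$ grow continuously from the point $a^*$. Thus $\varphi$ strictly decreases on $[0,a^*]$ and strictly increases on $[a^*,1]$.

*Strict improvement.* If (3.4) fails, choose $c$ between its two sides. Then $\gamma(t)=(c-t)_+$ has $K(\gamma)=0$.

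Conversely, suppose $K(\gamma)=0$. Each $dq_x$ charges every open subinterval of $(0,b(x))$, and the integrands in (3.2) are continuous. For almost every $x$ with $\lambda(x)>0$, it follows that $\gamma\ge h_x>0$ on $(0,b(x))$. For almost every $x'$ with $\lambda(x')<0$, it follows that $\gamma\le\ell_{x'}$ on $[0,b(x')]$, and so $\gamma(a(x'))\le0$. Therefore $b(x)\le a(x')$, and (3.4) fails. ∎

### A.5 Proof of Corollary 3.1

It suffices to find one copula that maximizes all $k$ terms. We use two facts about uniform variables $U,U'$ defined jointly with $V$.

1. If $U$ and $U'$ rank almost every pair of units in $\{V\le c\}$ alike, they give the same $T_x$ whenever $b(x)\le c$. This holds because ranks among the selected agree.
2. If $U=U'$ on $\{V>c\}$ and they have the same law on $\{V\le c\}$, they give the same $T_x$ whenever $a(x)\ge c$. This follows from (A.1), because $C(\cdot,v)=C'(\cdot,v)$ for $v\ge c$.

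Call $v$ a *high record* of $\varphi$ if $\varphi(v)>\varphi(v')$ for almost every $v'<v$. Define low records likewise.

For odd $j$, let $\varphi_j$ be the maximizer for $\lambda^{(j)}$ constructed in Section A.4. Every $v\le a_j^*$ is a low record. Since $\gamma^*$ vanishes on $[b_j^*,1]$, we have $I_u=[0,u]$ for $u\ge b_j^*$. Hence every $v>b_j^*$ is a high record. For even $j$, reflection gives a maximizer $\varphi_j$ with high and low interchanged. On $(b_j^*,a_{j+1}^*]$, the functions $\varphi_j$ and $\varphi_{j+1}$ therefore have records of the same kind.

Set $\psi_1=\varphi_1$. Given $\psi_j$, let $F$ and $\tilde F$ be the continuous distribution functions of $\psi_j(V)$ and $\varphi_{j+1}(V)$ given $V\le b_j^*$. Define
$$\psi_{j+1}=\tilde F^{-1}\circ F\circ\psi_j\ \text{ on }[0,b_j^*],\qquad \psi_{j+1}=\varphi_{j+1}\ \text{ on }(b_j^*,1].$$
Then $\psi_{j+1}(V)$ is uniform, and $\psi_{j+1}$ has the same records as $\varphi_{j+1}$ above $b_j^*$. By the second fact, it maximizes term $j+1$.

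On $[0,b_j^*]$, it ranks units as $\psi_j$ does. Every point of $(b_j^*,a_{j+1}^*]$ is a record of the same kind for $\psi_j$ and $\psi_{j+1}$. The two rankings thus agree on $[0,a_{j+1}^*]$. By the first fact, terms $1,\dots,j$ are unchanged. By induction, $\psi_k$ maximizes every term. ∎

### A.6 Proof of Theorem 3.3

Let $M_i=(a_i,b_i]$ and $O=M_1\cap M_2$. The sets
$$B_1=(M_1\setminus O)\cup(a_0,a_2],\qquad N=(0,a_0]\cup O,\qquad B_2=(M_2\setminus O)\cup(a_0,a_1]$$
are disjoint and contain every value of $V$ that is selected in either cell.

Given $C$, form $\tilde C$ by ranking $B_1$ lowest, then $N$ in its original order, then $B_2$, and then the remaining units. We show that $J(\tilde C)\ge J(C)$.

Consider cell 1 and fix $t=C(u,b_1)$. The set $\{U\le u\}$ has always-taker mass $\alpha=C(u,a_1)$ and marginal mass $t-\alpha$. The set
$$B=\{V\in B_1\}\cup\{V\in N,\ U\le u\}$$
is an initial segment of the new ranking. It contains all of $M_1\setminus O$ and none of $(a_0,a_1]$. Its always-taker mass is therefore at most $\alpha$, and its marginal mass is at least $t-\alpha$.

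Now take an initial segment of the new ranking with selected mass $t$. If it is contained in $B$, its always-taker mass is at most $\alpha$. If it contains $B$, its marginal mass is at least $t-\alpha$, so its always-taker mass is again at most $\alpha$. By (A.1), $\gamma_1^{\tilde C}(t)\ge\gamma_1^C(t)$.

In cell 2, $B$ contains all of $(a_0,a_2]$ and none of $M_2\setminus O$. The same argument with the two kinds of units interchanged gives $\gamma_2^{\tilde C}\le\gamma_2^C$. Lemma A.1(c) now yields $J(\tilde C)\ge J(C)$.

Under $\tilde C$, a unit with rank $t\in(0,a_0+m)$ within $N$ has rank $t+b_1-a_1-m$ in cell 1 and rank $t+a_2-a_0$ in cell 2. The remaining always-takers occupy the top $a_1-a_0$ of the ranks in cell 1 and the bottom $a_2-a_0$ in cell 2. Thus $J(\tilde C)$ equals the first two terms of (3.5) plus $\int\pi f$, where $\pi(t)$ is the probability that a unit with rank $t$ within $N$ has $V\le a_0$.

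We have $0\le\pi\le1$ and $\int\pi=a_0$. Every such $\pi$ is attainable: at rank $t$, draw $V$ uniformly from $(0,a_0]$ with probability $\pi(t)$, and uniformly from $O$ otherwise.

Choose a constant $c$ and a set $A$ of length $a_0$ with $f\ge c$ on $A$ and $f\le c$ off $A$. Then
$$\int(\mathbb 1_A-\pi)f=\int(\mathbb 1_A-\pi)(f-c)\ge0,$$
which proves (3.5). ∎

### A.7 Proof of Theorem 3.4

The selected ranks are distributed as Lebesgue measure on $(0,b)$, so
$$T_x(C)=\int_0^bq_x-E_C\big[q_x(C(U,b))\,\mathbb 1\{a<V\le b\}\big].$$
Replacing $q_x(t)$ by $H_x(t/b)$ in the expectation changes it by at most $\int_0^b|q_x(t)-H_x(t/b)|\,dt$.

Let $R=C(U,V)/V\in[0,1]$, which does not depend on $x$. For $V\le b$, we have $0\le C(U,b)-RV\le b-V$. Hence
$$\left|\frac{C(U,b)}b-R\right|\le\frac{b-V}b.$$
Integrating over $V\in(a,b]$ and then over $X$ gives, for every copula,
$$\big|J(C)-J_0+E_C\Psi(V,R)\big|\le\rho.\tag{A.3}$$

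It remains to show that $\inf_CE_C\Psi(V,R)=\int_0^1\min_r\Psi(v,r)\,dv$. The inequality "$\ge$" is immediate.

For the converse, note that $\Psi$ is bounded, measurable in $v$ and continuous in $r$. Its smallest minimizer $r^*(v)$ is therefore measurable. For $n=2,4,8,\dots$, let $r_n$ be the average of $r^*$ on each interval $((j-1)/n,j/n]$, and call its value there $r_{nj}$. Then $r_n\to r^*$ almost everywhere.

Rank these intervals successively. Insert interval $j$, in increasing order, as one block immediately above the lowest fraction $r_{nj}$ of the units already ranked. Later insertions preserve the relative order of earlier units. For $V$ in interval $j$, the resulting copula satisfies
$$C(U,V)=r_{nj}\frac{j-1}n+V-\frac{j-1}n.$$
Hence $|R-r_n(V)|\le1/(nV)$, and $R\to r^*(V)$ almost surely. Dominated convergence proves the converse inequality. The same construction applies to the maximum, and (A.3) gives both claims. ∎

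### A.8 Proof of Theorem 4.1

Suppress $x$ and write $s_d=s(d,x)$. Since $Q_d(t/s_d)>y$ if and only if $t>G_d(y)$, equation (3.1) can be written as
$$\theta=\frac{N_1-N_0}{a},\qquad N_d=\int_0^{\bar y}\gamma^{C_d}_{a,s_d}(G_d(y))\,dy.$$
This holds whichever arm is trimmed.

Both $|\hat s_d-s_d|$ and $|\hat a-a|$ are at most $\epsilon$. Consider the probability
$$P\big(V\le\hat a,\ C_d(U_d,\hat s_d)>\hat G_d(y)\big).$$
Replacing $\hat a$ by $a$ changes it by at most $\epsilon$. Copulas are 1-Lipschitz in each argument, so the result lies between $\gamma^{C_d}_{a,s_d}(G_d(y)+2\epsilon)$ and $\gamma^{C_d}_{a,s_d}(G_d(y)-2\epsilon)$. Lemma A.1(a) then gives $|\hat N_d-N_d|\le3\bar y\epsilon$.

Since $|\theta|\le\bar y$,
$$|\hat\theta-\theta|\le\frac{|\hat N_1-N_1|+|\hat N_0-N_0|+|\theta|\,|\hat a-a|}{\hat a}\le\frac{7\bar y\epsilon}{\hat a}.\qquad∎$$
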